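\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Regret}{\mathrm{R}_T}
\newcommand{\hl}{\widehat{\ell}}

\title{Online Learning with Many Experts Beyond Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction with expert advice over an arbitrary, possibly infinite, set of experts. Cohen and Mannor (2017) proved a regret bound of $\tO(\epsilon T+N+\sqrt{NT})$, where $N$ is the empirical $\epsilon$-covering number of the losses. We replace $N$ by the \emph{staircase number} $S$, which counts how many times a new expert can overtake all of its predecessors by a margin $\Delta$. One algorithm attains regret $O(S\Delta+\sqrt{ST\log T})$ for every $\Delta\ge1$, and this is minimax optimal up to a constant. The bound implies the covering bound, and $S$ can be constant when $N$ is exponential in $T$.

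We also show that staircases are the only obstacle to learning. If the algorithm has average regret $\epsilon$ on some sequence, then every learner has average regret $\Omega(\epsilon)$ on a coarsening of that sequence with $\Omega(\epsilon^2T/\log T)$ rounds. For binary losses we obtain a single learner that is within an $O(\log T)$ factor of the minimax regret of every hereditary class of environments.
\end{abstract}

\section{Introduction}

\emph{Prediction with expert advice} is a game of $T$ rounds played over a set $X$ of experts. In round $t$ the learner draws an expert $I_t$, the environment reveals a loss function $\ell_t:X\to[-1,1]$, and the learner pays $\ell_t(I_t)$. Performance is measured by the expected regret
\[
\Regret=\E\left[\sum_{t=1}^T\ell_t(I_t)\right]-\inf_{i\in X}\sum_{t=1}^T\ell_t(i)~.
\]

The classical bound $O(\sqrt{T\log|X|})$ \citep{cesa2006} says nothing once $|X|\ge2^T$. In that regime the learner must rely on structure in the losses, and it may discover this structure only while playing. \citet{cohen2017} studied the case of clusters. If there turn out to be $N$ experts such that every expert stays within $\epsilon$ of one of them on every round, their algorithm has regret $\tO(\epsilon T+N+\sqrt{NT})$.

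A cover of this kind records many differences that are harmless. Two portfolios may have different returns every day and almost the same return over any longer period, yet they need separate centers. A market may pass through $k$ regimes with ten clusters in each, and then the cover may need $10^k$ centers. Losses of rank $d$ may need $2^d$ centers, although $\tO(\sqrt{dT})$ regret is attainable \citep{koren2017}. Cohen and Mannor point out that their covering number is very large in many applications, and ask for an algorithm that is tight both for clusters and for low rank.

We look for the quantity that should take the place of the covering number. Consider a learner that keeps a small pool of experts. It has no reason to add an expert that merely \emph{differs} from the pool. It needs to act only when some expert \emph{beats} the entire pool by a significant margin. If this happens repeatedly, the losses contain a triangular pattern that we call a staircase. We show that the length of this pattern bounds the regret, and that a long staircase can be turned into an environment that is hard for every learner.

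\subsection{Our contributions}

We give an algorithm with regret $O(S\Delta+\sqrt{ST\log T})$ for all margins $\Delta\ge1$ at once, where $S$ is the number of experts in the longest $\Delta$-staircase of the realized losses. The bound also has a small-loss form. It implies the main theorem of \citet{cohen2017}, and it extends that theorem to covers that only follow cumulative losses and may change over time. The same algorithm has regret $O(\sqrt{dT\log T})$ on losses of rank $d$.

We then prove three optimality results. First, the bound is the minimax regret for given $S$ and $\Delta$, including the logarithm. Second, take \emph{any} class of environments that is closed under relabeling experts and averaging consecutive rounds. Suppose a learner designed for that class reaches average regret $\epsilon$ after $T_0$ rounds, even under tiny perturbations of the losses. Then our algorithm, which is not told the class, reaches $O(\epsilon)$ after $\tO(T_0/\epsilon^2)$ rounds. Third, for binary losses this polynomial overhead disappears: one learner attains the optimal rate on every hereditary class, up to a factor of order $\log T$.

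\subsection{Related work}

\paragraph{Empirical covering numbers.}
Our starting point is \citet{cohen2017}, who build a packing online and restart exponential weights whenever it grows. \citet{foster2017} obtain bounds in terms of empirical Rademacher complexity and empirical covers. Their bounds involve a UMD constant that grows with the number of experts, so they do not apply to an arbitrary $X$.

\paragraph{Branching experts.}
\citet{gofer2013} split a group of experts whenever its losses differ, and prove a tight $\sqrt{NT}$ rate for $N$ exact clusters. We also maintain a tree of groups, but split under a much weaker rule. Passing weight from a node to its children is an idea from that work and from tracking algorithms \citep{herbster1998,mourtada2017}.

\paragraph{Low rank experts.}
\citet{hazan2016} introduced losses of unknown low rank and proved bounds of $O(d\sqrt T)$ and $\Omega(\sqrt{dT})$. \citet{koren2017} closed this gap up to a logarithmic factor. We recover their rate without any linear algebra in the algorithm.

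\paragraph{Thresholds and growing pools.}
The work closest to ours in technique is \citet{assos2023}. Building on the double oracle method \citep{mcmahan2003}, they grow a pool of hypotheses and bound its size through threshold patterns. In the realizable binary case their pattern is essentially our staircase, and they use a real-valued version to solve games. Their online bounds concern binary classes, and their proper agnostic learner has regret $\tO(T^{(2m+3)/(2m+4)})$ for threshold dimension $m$. See also \citet{kozachinskiy2024} and \citet{attias2025}. What we add is a bound for arbitrary real losses in terms of the realized pattern, with square-root dependence on its length, together with the converse results.

\paragraph{Known classes.}
Sequential Rademacher complexity \citep{rakhlin2010} and the Littlestone dimension \citep{littlestone1988,bendavid2009,hanneke2021} describe the regret when the learner knows which function each expert computes. Here it does not, and the rates are different (Section~\ref{sec:littlestone}).

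\section{Preliminaries and Main Results}

We first recall a weight update and define staircases and covers, and then state the results. The horizon $T\ge3$ is known, logarithms are natural, and $\gamma=T^{-4}$. For a set $B$ of rounds we write $\ell_B(i)=\sum_{t\in B}\ell_t(i)$. The learner's expected loss in round $t$ is $\hl_t$.

The minimax regret of a set of loss sequences is the smallest worst-case expected regret of a learner that knows the set and the horizon. In all lower bounds and comparisons with other learners, $X$ is infinite.

\subsection{Weights with many learning rates}

We use the Prod update of \citet{cesa2007} with several learning rates, as in \citet{gaillard2014} and \citet{koolen2015}. The learner holds finitely many \emph{records}. Each has a weight $w>0$, a rate $0<\eta\le1/4$, and an advice $q$, which is a finitely supported distribution on $X$. The learner plays the mixture of the advices with coefficients proportional to $\eta w$. It then multiplies each weight by $1+\eta r$, where $r=\hl_t-\E_{j\sim q}\ell_t(j)$.

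\begin{lemma}\label{lem:prod}
This update preserves the total weight. It increases the logarithm of each weight by at least $\eta r-\eta^2r^2$.
\end{lemma}
\begin{proof}
The choice of mixture makes the sum of $\eta wr$ over all records zero. Also $|\eta r|\le1/2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.
\end{proof}

\subsection{Staircases and covers}

Let $L=(\ell_1,\ldots,\ell_m)$ be a loss sequence with $m\le T$.

\begin{definition}[Staircase]
Let $\Delta>0$. A \emph{$\Delta$-staircase} of $L$ consists of experts $i_1,\ldots,i_n$ and consecutive nonempty intervals of rounds $B_1,\ldots,B_{n-1}$, the first starting at round $1$, such that for every $a<n$,
\begin{align}
\ell_{B_a}(i_b)&>\ell_{B_a}(i_c)+\Delta &&\text{whenever } b\le a<c~, \tag{S1}\label{S1}\\
|\ell_{B_a}(i_c)-\ell_{B_a}(i_{c'})|&\le\gamma &&\text{whenever } c,c'>a~. \tag{S2}\label{S2}
\end{align}
The intervals are called \emph{steps}. We let $S(\Delta,L,i)$ be the largest $n$ for which there is such a staircase with $i_n=i$. The \emph{staircase number} is $S(\Delta,L)=\max_iS(\Delta,L,i)$.
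\end{definition}

Thus on step $a$ all later experts tie, and they beat all earlier experts by more than $\Delta$. For $n=4$ the differences $\ell_{B_a}(i_b)-\ell_{B_a}(i_4)$ look as follows.
\[
\begin{array}{c|cccc}
 & i_1&i_2&i_3&i_4\\\hline
B_1&>\Delta&\approx0&\approx0&0\\
B_2&>\Delta&>\Delta&\approx0&0\\
B_3&>\Delta&>\Delta&>\Delta&0
\end{array}
\]
The staircase number lies between $1$ and $m+1$ and is nonincreasing in $\Delta$. We will compare it with a permissive notion of cover.

\begin{definition}[Cover]
Let $\epsilon,\rho\ge0$. An \emph{$(\epsilon,\rho)$-cover of size $N$} is a partition of the rounds into intervals, called periods, and a list of real reference sequences for each period, with $N$ references in total. For every expert $i$ and every period, some reference $g$ of that period must satisfy
\[
\Big|\ell_B(i)-\sum_{t\in B}g_t\Big|\le\epsilon|B|+\rho\qquad\text{for all intervals $B$ inside the period.}
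\]
\end{definition}

An $\epsilon$-cover in the sense of \citet{cohen2017} is an $(\epsilon,0)$-cover with one period. The next lemma is proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
If $L$ has an $(\epsilon,\rho)$-cover of size $N$, then $S(\Delta,L)\le N+2(\epsilon T+\rho N)/\Delta$.
\end{lemma}

There is no inequality in the other direction. Let $T$ be even, and take one expert for each way of assigning the losses $(1,-1)$ or $(-1,1)$ to the pairs of rounds $(2k-1,2k)$. The $1$-covering number is $2^{T/2}$, while $S(2,L)=1$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} has the following guarantee for every sequence $L$ of $m\le T$ rounds, every expert $i$ and every $\Delta\ge1$. With $S=S(\Delta,L,i)$ and $H=\sum_{t\le m}(\ell_t(i)-\inf_j\ell_t(j))$,
\begin{equation}\label{eq:small}
\sum_{t=1}^m\big(\hl_t-\ell_t(i)\big)\le18S\Delta+64S\log T+34\sqrt{HS\log T}~.
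\end{equation}
In particular, for $m=T$,
\begin{equation}\label{eq:main}
\Regret\le\inf_{\Delta\ge1}\left\{18\,S(\Delta,L)\,\Delta+113\sqrt{S(\Delta,L)\,T\log T}\right\}~.
\end{equation}
\end{theorem}

A suitable choice of $\Delta$ gives back the covering bound, in a stronger form.

\begin{corollary}\label{cor:cover}
For every $(\epsilon,\rho)$-cover of $L$, of size $N$, Algorithm~\ref{alg:main} satisfies
\[
\Regret=O\left(\epsilon T+\rho N+\sqrt{NT\log T}\right)~.
\]
\end{corollary}

With one period and $\rho=0$, this is the main theorem of \citet{cohen2017} for all $\epsilon$ at once. Their analysis has $\log N$ where ours has $\log T$; hedging between the two algorithms gives the smaller bound at an additive cost of $O(\sqrt T)$. The corollary goes further in two ways. A slack of $\rho=\sqrt{T/N}$ in cumulative loss is free. Also, the sizes of the covers of different periods are added, whereas covering numbers multiply.

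The bound \eqref{eq:main} is tight for every value of its parameters. The proof is in Appendix~\ref{app:minimax}.

\begin{theorem}\label{thm:minimax}
For all integers $n\ge2$ and all $\Delta\ge1$, the minimax regret of the $T$-round sequences with $S(\Delta,L)\le n$ is $\Theta(\min\{T,\ n\Delta+\sqrt{nT\log T}\})$, with absolute constants.
\end{theorem}

Tightness of this kind does not exclude a better complexity measure, since the covering bound is tight in the same sense. Our next result is therefore about each individual sequence. A \emph{coarsening} of $L$ is a sequence of the form
\[
\ell'_a(x)=\frac{\ell_{B_a}(\phi(x))}{|B_a|}~,\qquad a=1,\ldots,m~,
\]
where $B_1,\ldots,B_m$ are consecutive intervals starting at round $1$ and $\phi:X\to X$ is any map. Put $c_0=200^{-2}$.

\begin{theorem}\label{thm:universal}
Suppose that Algorithm~\ref{alg:main} has regret $\epsilon T$ on a $T$-round sequence $L$, where $\epsilon\ge200\sqrt{(\log T)/T}$. Let $m=\lceil c_0\epsilon^2T/\log T\rceil$. There is a distribution over $m$-round sequences, each entrywise within $T^{-4}$ of a coarsening of $L$, under which every learner has expected regret at least $c_0\epsilon m$.
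\end{theorem}

\begin{corollary}\label{cor:universal}
Let $\C$ be a class of finite loss sequences closed under coarsening, let $\epsilon>0$ and let $T_0\ge1$. Suppose that for every $m\ge T_0$ some learner has regret at most $\epsilon m$ on all $m$-round sequences that are entrywise within $m^{-4}$ of a member of $\C$. If $T/\log T\ge T_0/\epsilon^2$, then Algorithm~\ref{alg:main} has regret at most $\epsilon T/c_0$ on every $T$-round member of $\C$.
\end{corollary}

Classes defined by a bound on the packing number, the rank, the approximate rank or the variation of the experts are all closed under coarsening.

For losses in $\{0,1\}$ we can match rates. Call a class $\C$ of finite binary sequences \emph{hereditary} if, together with $L$, it contains every sequence $\ell'_s(x)=\ell_{t_s}(\phi(x))\oplus y_s$. Here $t_1,t_2,\ldots$ are rounds of $L$ in any order and possibly repeated, the $y_s$ are bits, $\oplus$ is addition modulo $2$, and $\phi:X\to X$ is any map. Let $V_T(\C)$ be the minimax regret of the $T$-round members of $\C$.

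\begin{theorem}\label{thm:binary}
There is a single learner with the following property. For every hereditary class $\C$ there is a constant $C$, depending only on $\C$, such that $\Regret\le C\,V_T(\C)\log T$ on every $T$-round member of $\C$, for all $T\ge3$.
\end{theorem}

\section{Algorithm}

The learner is given in Algorithm~\ref{alg:main}. It grows one tree for each margin in a geometric grid. A node $v$ has a margin $\Delta_v$, a starting round $s_v$, a \emph{group} $A_v\subseteq X$ and a finite \emph{pool} $P_v$. The pool holds one representative of $v$ and one of each ancestor. Only pool members are ever played.

\begin{algorithm}[t]
\caption{Weights on Staircases}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Parameter}: horizon $T$.
\STATE \textbf{Set}: $G=\{1,2,4,\ldots,2^{\lceil\log_2T\rceil}\}$ and $E=\{1/(4g):g\in G\}$.
\STATE For each $\Delta\in G$ create a root $v$ with $\Delta_v=\Delta$, $s_v=1$, $A_v=X$ and $P_v=\{j\}$ for an arbitrary expert $j$. Set $w(v,j,\eta)=1$ for all $\eta\in E$.
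\FOR{$t=1,\ldots,T$}
\STATE Draw $I_t\sim p_t$, where $p_t(j)\propto\sum_{v:\,j\in P_v}\sum_{\eta\in E}\eta\,w(v,j,\eta)$, and observe $\ell_t$.
\STATE \textbf{Update}: multiply every weight $w(v,j,\eta)$ by $1+\eta(\hl_t-\ell_t(j))$.
\FOR{each node $v$ with $s_v\le t$, provided that $t<T$}
\STATE Let $B=\{s_v,\ldots,t\}$ and $F=\{i\in A_v:\ell_B(i)<\min_{j\in P_v}\ell_B(j)-\Delta_v\}$.
\STATE Remove $F$ from $A_v$, and partition $F$ by the value of $\lfloor\ell_B(i)/\gamma\rfloor$.
\FOR{each nonempty part $A$}
\STATE Create a child $u$ of $v$ with $\Delta_u=\Delta_v$, $s_u=t+1$ and $A_u=A$.
\STATE Pick any representative $i_u\in A$ and let $P_u=P_v\cup\{i_u\}$.
\STATE \textbf{Set}: $w(u,j,\eta)=T^{-8}\sum_{k\in P_v}w(v,k,\eta)$ for all $j\in P_u$ and $\eta\in E$.
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

An expert stays in its group for as long as some pool member keeps up with it to within $\Delta_v$. When it pulls ahead of the whole pool, it moves to a new child, together with the experts that tie with it. The child inherits a small fraction of its parent's weight, so there are no restarts. The tree may become very wide, but the regret against an expert depends only on the depth that this expert reaches.

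There are finitely many nodes even if $X$ is infinite. For finite $X$, each expert moves at most once per round in each tree, so the running time is polynomial in $|X|$ and $T$.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Delta>T$ then \eqref{eq:small} is trivial. Otherwise let $\Delta'$ be the smallest element of $G$ that is at least $\Delta$, so $\Delta'\le2\Delta$.

\emph{The total weight.} Since $|G|\le T$, the initial total weight is at most $T^2$. The multiplicative update preserves it by Lemma~\ref{lem:prod}. In one round a node has at most $2T/\gamma+1\le T^6$ new children, and each of their pools has at most $T$ members. So the new children increase the total weight by a factor of at most $1+1/T$. The total therefore never exceeds $eT^2\le T^3$.

\emph{The path of $i$ is a staircase.} The groups in the tree of margin $\Delta'$ always partition $X$. Let $v_1,\ldots,v_n$ be the nodes of this tree that contain $i$ at the start of some round $t\le m$, in order. Let $B_a$ be the set of such rounds for $v_a$. Then $B_1,\ldots,B_n$ are consecutive intervals that partition $\{1,\ldots,m\}$. Write $P_{v_a}=\{i_1,\ldots,i_a\}$, where $i_a$ is the representative of $v_a$.

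For $a<n$, the experts $i_{a+1},\ldots,i_n$ and $i$ all belong to the initial group of $v_{a+1}$. By construction, every member of this group beats every member of $P_{v_a}$ on $B_a$ by more than $\Delta'$, and any two members agree on $B_a$ to within $\gamma$. Hence $i_1,\ldots,i_{n-1},i$ form a $\Delta'$-staircase with steps $B_1,\ldots,B_{n-1}$. It follows that $n\le S$.

\emph{The pools keep up with $i$.} Let $j_a$ minimize $\ell_{B_a}$ over $P_{v_a}$. Expert $i$ did not leave $v_a$ before the last round of $B_a$, and this last round changes any difference of losses by at most $2$. So $\ell_{B_a}(j_a)\le\ell_{B_a}(i)+\Delta'+2$. Put $k_t=j_a$ for $t\in B_a$, and $D=3n\Delta'$. Then
\begin{equation}\label{eq:track}
\sum_{t=1}^m\big(\ell_t(k_t)-\ell_t(i)\big)\le D~.
\end{equation}

\emph{The learner keeps up with the pools.} Fix $\eta\in E$. Let $r_t=\hl_t-\ell_t(k_t)$, $U=\sum_tr_t$ and $\Gamma=n\log T$. The initial value of $w(v_{a+1},j_{a+1},\eta)$ is at least $T^{-8}$ times the value of $w(v_a,j_a,\eta)$ at the end of $B_a$. After round $m$ we therefore have
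\[
T^3\ge w(v_n,j_n,\eta)\ge T^{-8(n-1)}\prod_{t=1}^m(1+\eta r_t)~.
\]
By Lemma~\ref{lem:prod}, $U\le8\Gamma/\eta+\eta\sum_tr_t^2$.

Let $h_t=\ell_t(k_t)-\inf_j\ell_t(j)$. Both $h_t$ and $h_t+r_t$ lie in $[0,2]$, so $r_t^2\le2|r_t|\le2r_t+4h_t$. Also $\sum_th_t\le H+D$ by \eqref{eq:track}. Thus $(1-2\eta)U\le8\Gamma/\eta+4\eta(H+D)$. Using $\eta\le1/4$ and adding \eqref{eq:track}, we obtain for every $g\in G$ and $\eta=1/(4g)$,
\[
\sum_{t=1}^m\big(\hl_t-\ell_t(i)\big)\le U+D\le3D+\frac{16\Gamma}{\eta}+8\eta H=9n\Delta'+64\Gamma g+\frac{2H}{g}~.
\]
Take the smallest $g\in G$ with $g\ge\sqrt{H/(32\Gamma)}$. It exists because $H\le2T$, and it satisfies $g\le1+2\sqrt{H/(32\Gamma)}$. The last two terms then sum to at most $64\Gamma+34\sqrt{H\Gamma}$, which proves \eqref{eq:small}.

For \eqref{eq:main}, take $S=S(\Delta,L)$. If $S\log T\le T$, use $H\le2T$ and $S\log T\le\sqrt{ST\log T}$ in \eqref{eq:small}. Otherwise the claimed bound exceeds $2T$.
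\end{proof}

\section{Choosing $\Delta$ in Hindsight}\label{sec:delta}

Since Theorem~\ref{thm:main} holds for all margins at once, we may pick $\Delta$ after seeing the losses. One choice yields the covering bound. Another extracts a hard environment from any sequence on which the algorithm does badly.

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
The claim is trivial if $N>T\log T$. Otherwise take $\Delta=\sqrt{T\log T/N}\ge1$. Write $\alpha=\sqrt{NT\log T}$, $\beta=\epsilon T+\rho N$ and $S=S(\Delta,L)$. Lemma~\ref{lem:cover} gives $S\Delta\le\alpha+2\beta$. Hence $ST\log T=\alpha S\Delta\le(\alpha+\beta)^2$. Substitute both bounds in \eqref{eq:main}.
\end{proof}

Our lower bounds hide a staircase by repeated halving, a device also used by \citet{gofer2013} and \citet{cohen2017}. Give each expert $x$ a code in $\{0,1\}^m$, using every code, and draw $\sigma\in\{0,1\}^m$ uniformly. The \emph{exit index} $b(x)$ is the first coordinate at which the code of $x$ differs from $\sigma$, or $m+1$ if there is none. We use three evident facts:
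\begin{itemize}
\item Some expert $x^\star$ has $b(x^\star)=m+1$.
\item The bits $\sigma_1,\ldots,\sigma_a$ determine $\min\{b(x),a+1\}$ for every $x$.
\item Given $\sigma_1,\ldots,\sigma_{a-1}$, an expert with $b(x)\ge a$ has $b(x)=a$ with probability $1/2$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take $\Delta=2(\log T)/\epsilon$, which is at least $1$ because $\epsilon\le2$. Let $S=S(\Delta,L)$ and $z=S\Delta/(\epsilon T)$. Dividing \eqref{eq:main} by $\epsilon T$ gives $1\le18z+80\sqrt z$, so $z\ge10^{-4}$. In terms of $y=c_0\epsilon^2T/\log T$, this says $S\ge2y$. As $y\ge1$, we get $S-1\ge\lceil y\rceil=m$. So $L$ has a $\Delta$-staircase with experts $i_1,\ldots,i_{m+1}$ and steps $B_1,\ldots,B_m$.

Draw the exit indices, and define for $a=1,\ldots,m$
\[
\ell'_a(x)=\begin{cases}\ell_{B_a}(i_{b(x)})/|B_a|&\text{if }b(x)\le a~,\\ \ell_{B_a}(i_{m+1})/|B_a|&\text{if }b(x)>a~.\end{cases}
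\]
By \eqref{S2}, this sequence is within $\gamma$ of the coarsening given by $\phi(x)=i_{b(x)}$.

The functions $\ell'_1,\ldots,\ell'_{a-1}$ depend only on $\sigma_1,\ldots,\sigma_{a-1}$. So the expert $x$ played in round $a$ has $b(x)\le a$ with probability at least $1/2$. In that case \eqref{S1} gives $\ell'_a(x)-\ell'_a(x^\star)>\Delta/|B_a|$, and otherwise the difference is zero. Since $\sum_a|B_a|\le T$, the expected regret is at least
\[
\frac12\sum_{a=1}^m\frac{\Delta}{|B_a|}\ge\frac{m^2\Delta}{2T}\ge\frac{my\Delta}{2T}=c_0\epsilon m~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Suppose the regret on some $L\in\C$ is $\epsilon'T$ with $\epsilon'>\epsilon/c_0$. Then $c_0\epsilon'^2T/\log T>T_0\ge1$, so Theorem~\ref{thm:universal} applies, with $T_0\le m\le T$. Its sequences are within $T^{-4}\le m^{-4}$ of members of $\C$, and they force regret at least $c_0\epsilon'm>\epsilon m$. This contradicts the assumption.
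\end{proof}

\section{Applications}

We first prove Theorem~\ref{thm:binary} on binary losses, and then compute the resulting rate for one family of hereditary classes. We finish with losses of low rank.

\subsection{Binary losses}

View each expert as the function $t\mapsto\ell_t(i)$ on the rounds of a binary sequence $L$. The \emph{Littlestone dimension} of a set of experts is the largest depth of a complete binary tree, with rounds at its internal nodes, in which every branch is realized by an expert of the set. Here a branch prescribes loss $0$ or $1$ at each of its nodes, according to the direction it takes. The dimension of $L$ is that of $X$.

The operations in the definition of a hereditary class do not increase this dimension. Also, if a round splits a set of experts into two nonempty parts, then one of the parts has smaller dimension than the whole set. We need two lemmas, which are proved in Appendices~\ref{app:ldim} and~\ref{app:hard}.

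\begin{lemma}\label{lem:ldim}
If a binary sequence $L$ of $m$ rounds has Littlestone dimension at most $d$, then $S(\Delta,L)\le(3/\epsilon)^d+\epsilon m/\Delta$ for all $\Delta>0$ and $0<\epsilon\le3$.
\end{lemma}

\begin{lemma}\label{lem:hard}
Let $\C$ be hereditary, let $L\in\C$ have at most $T$ rounds, and suppose that expert $i$ has loss $0$ on every round of $L$. Then $S(\Delta,L,i)\le8V_T(\C)+1$ for all $\Delta>0$.
\end{lemma}

Lemma~\ref{lem:hard} matches the case $H=0$ of \eqref{eq:small} up to a logarithm. To reduce to this case, we guess the losses of the comparator by listing the rounds on which a predictor errs. This reduction is due to \citet{bendavid2009}, and \citet{assos2023} use it in a similar way.

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
\emph{The learner.} For each $J\subseteq\{1,\ldots,T\}$ we define an adviser that runs two copies of Algorithm~\ref{alg:main}, a \emph{player} and a \emph{guesser}. In round $t$ it advises the player's distribution. After seeing $\ell_t$, it computes a most likely value $z_t$ of $\ell_t$ under the guesser's current distribution. It sets $y_t=1-z_t$ if $t\in J$, and $y_t=z_t$ otherwise. It then feeds the loss function $\ell_t\oplus y_t$ to the player, and also to the guesser if $t\in J$.

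The learner combines the advisers as in Lemma~\ref{lem:prod}, with one record of initial weight $T^{-|J|}$ for each $J$ and each $\eta\in E$. The total weight is at most $eT\le T^2$. So the regret against adviser $J$ is at most $(|J|+2)(\log T)/\eta+\eta T$ for every $\eta\in E$, and it is also at most $T$. The best of these bounds is $O(\sqrt{(|J|+2)T\log T})$.

\emph{The right adviser.} Let $L$ have Littlestone dimension at most $d$, and fix an expert $i$. Build $J$ round by round, including $t$ exactly when $z_t\ne\ell_t(i)$. For this adviser $y_t=\ell_t(i)$ for all $t$. Hence $i$ has loss zero in the sequences fed to both copies.

The guesser has expected loss at least $1/2$ on each of its $|J|$ rounds. Apply \eqref{eq:small} with $H=0$ and $\Delta=\log T$, and Lemma~\ref{lem:ldim} with $\epsilon=1/328$:
\[
\frac{|J|}2\le82\left(984^d\log T+\frac{|J|}{328}\right)~.
\]
Thus $|J|\le328\cdot984^d\log T$.

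Let $L'$ be the sequence fed to the player. By \eqref{eq:small} with $H=0$ and $\Delta=1$, the player's total loss on $L'$ is at most $82S(1,L',i)\log T$. This also bounds the adviser's regret against $i$ on $L$, because $\ell_t(j)-\ell_t(i)\le\ell_t(j)\oplus y_t$ for all $j$. Altogether,
\begin{equation}\label{eq:binary}
\sum_{t=1}^T\big(\hl_t-\ell_t(i)\big)=O\left(\Big(S(1,L',i)+\sqrt{984^d\,T}\Big)\log T\right)~.
\end{equation}

\emph{Comparison with $V_T(\C)$.} If all loss functions occurring in $\C$ are constant, the regret is zero. Otherwise repeat a nonconstant round $T$ times with independent uniform flips $y_s$. The learner's expected loss is $T/2$, and two experts have complementary losses, so $V_T(\C)\ge\sqrt{T/8}$ by Khintchine's inequality.

Suppose the members of $\C$ have unbounded Littlestone dimension. Follow a uniformly random branch of a tree of depth $T$, and flip each round by the loss that the branch prescribes. The learner's expected loss is $T/2$ and some expert has loss zero. So $V_T(\C)\ge T/2$, and the claim is trivial.

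In the remaining case the dimensions are bounded by some $d$ that depends only on $\C$. Since $L'\in\C$, Lemma~\ref{lem:hard} bounds the first term in \eqref{eq:binary} by $8V_T(\C)+1$. The second term is at most $\sqrt{8\cdot984^d}\,V_T(\C)$.
\end{proof}

\subsection{An example: bounded Littlestone dimension}\label{sec:littlestone}

By the last proof, finding the rate of a hereditary class comes down to counting staircases. Let $\C_d$ be the class of all binary sequences of Littlestone dimension at most $d$. Already $\C_1$ contains the $T\times T$ identity matrix, whose rank and covering number are both $T$.

\begin{corollary}
For fixed $d\ge1$ and $T\to\infty$, the minimax regret $V_T(\C_d)$ is $\Omega(T^{d/(d+1)})$ and $O(T^{d/(d+1)}\log T)$.
\end{corollary}

\begin{proof}
For the upper bound, apply Lemma~\ref{lem:ldim} with $\epsilon=3T^{-1/(d+1)}$ in \eqref{eq:binary}.

For the lower bound, let $b=\lfloor(T/d)^{1/(d+1)}\rfloor$. Let $i_1,\ldots,i_n$ be the $n=b^d$ leaves of a complete $b$-ary tree of depth $d$, from left to right. All other experts copy $i_n$. For $a<n$, the set $\{i_1,\ldots,i_a\}$ is a disjoint union of the leaf sets of at most $db$ proper subtrees. Let step $B_a$ list the indicator functions of these sets. This gives a $\frac12$-staircase with at most $db^{d+1}\le T$ rounds, and $i_n$ has loss zero.

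The Littlestone dimension is at most $d$. Indeed, the all-ones branch of a tree of depth $d+1$ would give $d+1$ distinct proper subtrees with a common leaf. Lemma~\ref{lem:hard} now gives $V_T(\C_d)\ge(b^d-1)/8$.
\end{proof}

In contrast, a learner that knows the function of each expert has regret $\tO(\sqrt{dT})$ \citep{hanneke2021}.

\subsection{Low rank experts}

Suppose the functions $\ell_1,\ldots,\ell_T$ span a space of dimension at most $d$. The covering number may be exponential in $d$, but the staircase number is linear. So one algorithm is optimal up to logarithmic factors for both clusters and low rank, as \citet{cohen2017} requested. The rate itself is due to \citet{koren2017}.

\begin{corollary}
If $L$ has rank at most $d$, where $d\ge1$, then $S(1,L)\le3d+1$. Hence Algorithm~\ref{alg:main} has regret $O(\sqrt{dT\log T})$.
\end{corollary}

\begin{proof}
We use the standard elliptical potential. Take a $1$-staircase with $k\ge1$ steps, and let $M_{ab}=\ell_{B_a}(i_b)-\ell_{B_a}(i_{k+1})$ for $a,b\le k$. Then $M$ has rank $r\le\min\{d,T\}$, its entries are at most $2T$ in absolute value, $M_{aa}>1$, and $|M_{ab}|\le\gamma$ for $b>a$.

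Choose $r$ columns that span the largest volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. So $M_{ab}=\langle x_a,u_b\rangle$ for vectors in $\mathbb{R}^r$ with $\|x_a\|_\infty\le2T$ and $\|u_b\|_\infty\le1$.

Let $Q_a=\gamma^2I+\sum_{c<a}x_cx_c^\top$. Then $u_a^\top Q_au_a\le2T\gamma^2$. Since $\langle x_a,u_a\rangle>1$, the Cauchy--Schwarz inequality gives $x_a^\top Q_a^{-1}x_a\ge T^7/2\ge T^6$. Thus $\det Q_{a+1}\ge T^6\det Q_a$. Bounding the last determinant through its trace,
\[
T^{6k}\le\frac{\det Q_{k+1}}{\det Q_1}\le\left(1+\frac{4T^3}{\gamma^2}\right)^r\le T^{13d}~.
\]
Therefore $k\le3d$, and the regret bound follows from \eqref{eq:main}.
\end{proof}

\section{Discussion and Open Problems}

We have replaced the covering number in the regret bound for many experts by the length of the longest staircase. The new bound contains the old one and is minimax optimal. Moreover, whenever the algorithm does badly, the losses contain a problem on which every learner does badly.

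For real losses, Corollary~\ref{cor:universal} gives up a factor of $(\log T)/\epsilon^2$ in the horizon. It therefore does not show that Algorithm~\ref{alg:main} has the optimal rate on every class. We do not know whether some polynomial overhead is unavoidable for a learner that is not told the class.

Theorem~\ref{thm:binary} has no such overhead, but its learner runs exponentially many advisers, and its constant is exponential in the Littlestone dimension. It would be interesting to obtain the same guarantee in polynomial time.

\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

\begin{proof}
Take a $\Delta$-staircase with $n$ experts. Assign each index $a<n$ to the period in which $B_a$ starts, and assign $n$ to the last period. Color $a$ by its period and by a reference that covers $i_a$ in that period. There are at most $N$ colors.

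If $b\le c$ have the same color, then $B=B_b\cup\cdots\cup B_{c-1}$ lies inside their period. Summing \eqref{S1} over these steps and using the common reference,
\[
(c-b)\Delta\le\ell_B(i_b)-\ell_B(i_c)\le2\epsilon|B|+2\rho~.
\]

Now cut $\{1,\ldots,n\}$ greedily into segments. A segment that starts at $b$ ends at the last index $c$ with the color of $b$. Different segments start with different colors, so there are at most $N$ of them. Their sets $B$ are disjoint. Summing $c-b+1\le1+2(\epsilon|B|+\rho)/\Delta$ over the segments proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}
The upper bound follows from \eqref{eq:main} and $\Regret\le2T$. Let $V$ denote the minimax regret. We use one environment for each of the two terms.

\emph{The term $n\Delta$.} Let $\theta=\min\{1,n\Delta/T\}$, and draw exit indices as in Section~\ref{sec:delta} with $m=T$. Set $\ell_t(x)=\theta$ if $b(x)\le t$, and $\ell_t(x)=0$ otherwise. Any learner has expected loss at least $\theta T/2$, and $x^\star$ has loss zero. Summing \eqref{S1} for the first and last experts shows that a staircase with $k\ge1$ steps has $k\Delta<\theta T\le n\Delta$. So $S(\Delta,L)\le n$ always, and $V\ge\frac12\min\{T,n\Delta\}\ge1$.

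\emph{The term $\sqrt{nT\log T}$.} Let $k=\min\{T,\lfloor(n-1)\log_2T\rfloor\}$, so that $k\ge\frac14\min\{T,n\log T\}$. Partition $X$ into $2^k$ nonempty types. In each round give each type an independent loss, uniform on $[-1,1]$.

Suppose $S(\Delta,L)>n$, and take a staircase with $n+1$ experts. By \eqref{S1}, $i_n$ and $i_{n+1}$ have different types. By \eqref{S2}, they agree to within $\gamma$ on each of $B_1,\ldots,B_{n-1}$. For fixed types and intervals these $n-1$ events are independent. Each has probability at most $\gamma$, because the difference of the two losses has density at most $1/2$. A union bound gives
\[
\Pr[S(\Delta,L)>n]\le4^k\,T^{n-1}\gamma^{n-1}\le T^{-(n-1)}\le1/T~.
\]

Every learner has expected loss zero. To find a good expert, take $k$ disjoint blocks of $\tau=\lfloor T/k\rfloor\ge T/(2k)$ rounds and hold a knockout tournament among the types. In stage $a$ the survivors are paired, and the one with the smaller loss on block $a$ advances. Given the first $a$ blocks, all survivors of stage $a$ are equally likely to become champion. So the champion's expected loss on block $a$ is $-\frac12\E|Y|$, where $Y$ is a sum of $2\tau$ independent uniform variables on $[-1,1]$.

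We have $\E Y^2=2\tau/3$ and $\E Y^4\le3(\E Y^2)^2$, so H\"older's inequality gives $\E|Y|\ge\sqrt{2\tau}/3$. Rounds outside the blocks contribute zero in expectation. Hence the expected regret is at least $k\sqrt{2\tau}/6\ge\sqrt{kT}/6$.

The event $S(\Delta,L)>n$ accounts for at most $2$ of this expectation. Thus $V+2\ge\sqrt{kT}/6$, and $V\ge1$ gives $V\ge\sqrt{kT}/18$. The two lower bounds together prove the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ldim}}\label{app:ldim}

\begin{proof}
The argument adapts the extraction of good sets in \citet{malliaris2014}. Take a $\Delta$-staircase with $n$ experts, and call step $a$ \emph{short} if $|B_a|\le\Delta/\epsilon$. At most $\epsilon m/\Delta$ steps are not short. Let $Y_0$ consist of $i_n$ and the experts $i_a$ with $a$ short. These are distinct by \eqref{S1}. It suffices to show that every nonempty $Y\subseteq Y_0$ of Littlestone dimension at most $d$ has $|Y|\le(3/\epsilon)^d$.

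We use induction on $d$. The claim is clear if $|Y|=1$. Otherwise split $Y$, in staircase order, into an early and a late part, each of size at least $|Y|/3$. Let $i_a$ be the last early expert. Step $a$ is short, so by \eqref{S1} some round $t\in B_a$ has an average loss over the early part that exceeds the average over the late part by more than $\epsilon$.

Hence $\ell_t$ takes each of the values $0$ and $1$ on more than $\epsilon|Y|/3$ experts of $Y$. In particular $d\ge1$. One of these two sets has dimension at most $d-1$, so $\epsilon|Y|/3\le(3/\epsilon)^{d-1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

\begin{proof}
Take a staircase that ends in $i$ and has $k\ge1$ steps, and put $q=k/(2T)\le1/2$. At least $m=\lceil k/2\rceil$ of the steps have length at most $1/q$. Keep $m$ such steps and their experts, and rename them $B_1,\ldots,B_m$ and $i_1,\ldots,i_m$. Let $i_{m+1}=i$.

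Losses are integers and $i$ has loss zero. So by \eqref{S2}, expert $i_c$ has loss zero throughout $B_a$ when $c>a$. By \eqref{S1}, expert $i_b$ has loss $1$ on at least a $q$ fraction of $B_a$ when $b\le a$.

Draw exit indices as in Section~\ref{sec:delta} and let $\phi(x)=i_{b(x)}$. The environment keeps a counter $a$, initially $0$. It \emph{advances} in the first round, and in each later round with probability $q$ as long as $a<m$. When it advances, it increments $a$ and selects a fixed round $t\in B_a$ with $\ell_t(i_a)=1$. Otherwise it selects $t\in B_a$ uniformly. In both cases it presents $\ell_t\circ\phi$. The resulting sequence of $T$ rounds belongs to $\C$, and $x^\star$ has loss zero.

While the counter is at most $a$, the presented losses depend on $\sigma$ only through $\sigma_1,\ldots,\sigma_a$. Consider a round that begins with $1\le a<m$, and condition on these bits and on the environment's earlier selections. An expert with $b(x)\le a$ has expected loss at least $(1-q)q\ge q/2$, from the uniform selection. An expert with $b(x)>a$ has loss $1$ if the environment advances and $b(x)=a+1$, which has probability $q/2$. In the first round every expert has expected loss at least $1/2$.

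So in every round the learner's expected loss is at least half the probability of advancing. The expected regret is therefore at least $\frac12\E[Z]$, where $Z$ is the final value of the counter. If $\Pr[Z=m]\ge1/2$, then $\E[Z]\ge m/2\ge k/4$. Otherwise each round advances with probability at least $q/2$, and $\E[Z]\ge qT/2=k/4$. In both cases $V_T(\C)\ge k/8$.
\end{proof}

\end{document}
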